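# Exact Nearest-Neighbor Recall in a Nonmonotonic Associative Memory with a Sustained Cue

Claude

*Autonomous unpublished manuscript*

**Abstract**—*An ideal associative memory returns the stored pattern nearest to the cue. We study the autocorrelation memory with the piecewise linear nonmonotonic neuron of Yoshizawa, Morita and Amari, whose slope is tuned to the memory ratio, and we hold the cue as a bias on the thresholds. For each η > 0, a network of n neurons storing up to α₀(η)n random patterns has the following property with high probability. For every cue whose nearest pattern is unique and has direction cosine at least η, and from every initial state, it converges to an equilibrium whose output is exactly that pattern. The bias must exceed a value inversely proportional to the lead of the nearest pattern over the next. In particular, at a small fixed memory ratio the network corrects every set of errors smaller than half the minimum distance, asymptotically n/4, which is optimal. The capacity of this network for such recall is $2^{-(1+o(1))2/(\pi\eta^2)}n$ as η → 0. The recall theorem extends to clustered patterns when the cue is nearer to a pattern than to any prototype. For random errors we obtain the exact critical memory ratio.*

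**Keywords**—Autocorrelation associative memory, Nonmonotonic neuron, Nearest neighbor, Worst-case errors, Global stability, Clustered patterns.

## 1. INTRODUCTION

The autocorrelation associative memory superposes all its patterns in one matrix and relies on the dynamics to separate them again (Hopfield, 1982). With $n$ threshold neurons, it stores only of the order of $n/\log n$ random patterns without error (McEliece, Posner, Rodemich, & Venkatesh, 1987). Newman (1988) and Komlós and Paturi (1988) proved that linearly many patterns can be recalled approximately, and the latter showed that a small constant fraction of arbitrarily placed errors is tolerated.

Such a network is not a nearest-neighbor decoder even for a few patterns, because mixtures of patterns are stable (Amit, Gutfreund, & Sompolinsky, 1985). Networks which select the best match usually have a separate unit for each pattern or interactions of higher order (Lippmann, 1987; Krotov & Hopfield, 2016).

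Morita (1993) found by simulation that a nonmonotonic output function greatly improves recall. Yoshizawa, Morita, and Amari (1993) reduced the equilibria of a piecewise linear version to a problem of random geometry and estimated the capacity at about $0.4n$. They left open three problems: the basins of attraction, the spurious memories, and clustered patterns. Later work includes signal-to-noise analysis (Shiino & Fukai, 1993), two-stage neurons (Yanai & Amari, 1996), and dynamical mean field theory (Kabashima & Mimura, 2025; Callegaris & Kabashima, 2026). These theories do not treat cues whose errors are chosen with knowledge of the stored patterns.

In this paper we treat the three problems when the cue is sustained as a bias on the thresholds. The matrix and the neuron are otherwise those of Yoshizawa et al. Our main result, Theorem 6, says that at a sufficiently small linear memory ratio and with a sufficiently strong bias, the network is an exact nearest-neighbor decoder for all cues whose best direction cosine is at least a prescribed $\eta>0$. For these cues, the regions of recall are exactly the Voronoi cells of the patterns, so that a lead of one bit is resolved correctly. Convergence is global, which excludes spurious attractors and chaos while such a cue is present. We know of no earlier result which obtains nearest-neighbor recall, or correction up to half the minimum distance, from the autocorrelation matrix at a linear memory ratio.

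We also determine how the capacity depends on small $\eta$, and we treat clustered patterns, random errors at large memory ratios, and withdrawal of the cue.

Several ingredients have precedents. Sustained stimuli were used to enlarge basins by Engel, Bouten, Komoda, and Serneels (1990). Our criterion for recall is a certificate of linear programming, of the kind used in decoding (Candès & Tao, 2005; Feldman, Wainwright, & Karger, 2005). A related convex program extracts a binary source in blind equalization (Vembu, Verdú, Kennedy, & Sethares, 1994). Related dynamics solve $\ell_1$ problems (Rozell, Johnson, Baraniuk, & Olshausen, 2008). The probabilistic methods are credited where they are used.

## 2. ASSOCIATIVE MEMORY WITH A SUSTAINED CUE

Let $s^1,\dots,s^m\in\{\pm1\}^n$ be the columns of $S$, and put

$$a=\frac mn,\qquad G=\frac1nSS^T,\qquad W=G-aE_n, \tag{1}$$

where $E_n$ is the unit matrix. Since $W$ does not distinguish a pattern from its negative, we call all $2m$ vectors $\pm s^\mu$ *stored patterns*. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $m$.

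For a cue $y\in\{\pm1\}^n$ of strength $B\ge0$, the dynamics is

$$\frac{du}{dt}=-u+Wx,\qquad x=z-ku,\qquad z=g(u+By),\qquad k=\frac1a. \tag{2}$$

The output is read from $z$. The function $g$ acts on each element and is of one of two kinds.

1. $g=\operatorname{sgn}$, in which case we put $h=0$. Solutions are absolutely continuous and satisfy (2) almost everywhere, with $z_i$ allowed any value in $[-1,1]$ when its argument vanishes. Our statements apply to every such solution.
2. $g$ is odd, nondecreasing and Lipschitz, and $g(w)=1$ exactly when $w\ge h$, for some $h>0$.

For $g=\operatorname{sgn}$ and $B=0$, this is the model of Yoshizawa et al. (1993). Because $ka=1$, eqn (2) becomes

$$\frac{du}{dt}=Wz-kGu. \tag{3}$$

The equilibria whose output is a stored pattern $s$ therefore form the polyhedron

$$K_B(s)=\{u:\ kGu=Ws,\quad s_i(u_i+By_i)\ge h\ \text{ for all } i\}. \tag{4}$$

We call $\min_i s_i(u_i+By_i)$ the *margin* of $u$.

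We say that $y$ *recalls $s$ at strength $B$* if every solution, from every initial state, converges to a point of $K_B(s)$ and satisfies

$$\int_0^\infty|z(t)-s|_1\,dt<\infty .$$

For $g=\operatorname{sgn}$, the total time during which any neuron has the wrong sign is then finite. For $g$ of the second kind, $\operatorname{sgn}(u+By)=s$ from some time on. We say that $y$ *recalls* $s$ if it does so at every sufficiently large strength.

The direction cosines of the cue are $M_\mu=y\cdot s^\mu/n$. Let $\rho(y)$ be the largest of the numbers $|M_\mu|$, and let the *lead* $\Delta(y)$ be its excess over the second largest. The nearest stored pattern in Hamming distance is unique exactly when $\Delta(y)>0$. In that case $\Delta(y)\ge2/n$.

## 3. EQUILIBRIUM STATES

In this section and the next, the patterns are arbitrary. Consider the affine space

$$Q_y=\{\lambda\in\mathbb R^n:\ S^T\lambda=S^Ty\}.$$

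The open quadrant of $s$ is the set where $s_i\lambda_i>0$ for all $i$, and the closed quadrant is its closure.

**THEOREM 1.** *Let $s$ be a stored pattern.*

*(a) If $\lambda\in Q_y$ and $Gr=s$, then*

$$u^*=B(\lambda-y)+as-a^2r \tag{5}$$

*satisfies $kGu^*=Ws$. Its margin is $\min_i(Bs_i\lambda_i+a-a^2s_ir_i)$.*

*(b) If $K_B(s)$ is nonempty for arbitrarily large $B$, then $Q_y$ meets the closed quadrant of $s$. Moreover,*

$$y\cdot\zeta\le y\cdot s \tag{6}$$

*for every $\zeta$ in the span of the patterns with $|\zeta|_\infty\le1$.*

*Proof.* Part (a) follows by substitution. In (b), take $u\in K_B(s)$. The vector $(u+By)/B$ lies in the closed quadrant, and its image under $G$ is $Gy+aWs/B$. The image of the closed quadrant is a finitely generated cone, hence closed, so it contains $Gy$. Since $\ker G=\ker S^T$, some $\lambda\in Q_y$ lies in the closed quadrant. Then

$$y\cdot\zeta=\lambda\cdot\zeta\le|\lambda|_1=\lambda\cdot s=y\cdot s.\qquad\blacksquare$$

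By (6), a cue can recall only a nearest stored pattern. It remains to find when it does.

## 4. GLOBAL STABILITY OF EQUILIBRIUM STATES

Although the output function is nonmonotonic, a single equilibrium with a sufficient margin controls all trajectories.

**THEOREM 2.** *Suppose that $u^*\in K_B(s)$ has margin $\kappa>h+2a$. Then $y$ recalls $s$ at strength $B$, and every solution satisfies*

$$\int_0^\infty|z-s|_1\,dt\le\frac{|u(0)-u^*|^2}{2a(\kappa-h-2a)}. \tag{7}$$

*Proof.* Put $v=u-u^*$ and $d=z-s$. By (3),

$$\frac{dv}{dt}=Wd-kGv. \tag{8}$$

Define

$$H=a(aE_n+G)^{-1},\qquad V=\tfrac12v^THv.$$

As symmetric matrices, $0<H\le E_n$ and $0\le HG\le aE_n$. Also $HW=2HG-aE_n$. Hence, almost everywhere,

$$\begin{aligned}\frac{dV}{dt}&=-k\,v^THGv+2v^THGd-a\,v\cdot d\\&\le-k(v-ad)^THG(v-ad)+a^2|d|^2-a\,v\cdot d.\end{aligned} \tag{9}$$

If $d_i\ne0$, then $s_id_i<0$ and $s_i(u_i+By_i)\le h$, so $s_iv_i\le h-\kappa$. Thus $v\cdot d\ge(\kappa-h)|d|_1$. Since $|d|^2\le2|d|_1$,

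$$\frac{dV}{dt}\le-a(\kappa-h-2a)|d|_1 .$$

Integration gives (7).

The forcing term in (8) is therefore integrable. As $G$ is positive semidefinite, $v$ converges to a vector of $\ker G$. The limit of $u$ has margin at least $h$, since otherwise some $|d_i|$ would eventually stay bounded away from zero. So the limit lies in $K_B(s)$. ■

A stored pattern always lies in the range of $G$, so a vector $r$ as in Theorem 1(a) exists. If $\lambda$ lies in the open quadrant, the margin of (5) tends to infinity with $B$. We obtain the following criterion.

**COROLLARY 3.** *For $y$ to recall $s$, it is sufficient that $Q_y$ meet the open quadrant of $s$, and necessary that it meet the closed quadrant.*

## 5. ESTIMATES OF A RANDOM CONVEX HULL

Fix $s=s^\mu$, and associate with neuron $i$ the vector

$$\xi^{(i)}=(s_i^\mu s_i^\nu)_{\nu\ne\mu}\in\{\pm1\}^{m-1}. \tag{10}$$

When $M_\mu>0$, the space $Q_y$ meets the closed quadrant exactly when $(M_\nu/M_\mu)_{\nu\ne\mu}$ lies in the convex hull of these $n$ vectors. The same point lies in the cube $[-1,1]^{m-1}$ exactly when $s$ is a nearest pattern. We must therefore show that the hull contains the relevant part of the cube, *including its boundary*.

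Inclusions up to a constant shrinking factor are well known for such polytopes (Litvak, Pajor, Rudelson, & Tomczak-Jaegermann, 2005). Here any shrinking would lose the cues near the boundary of a Voronoi cell.

### 5.1. Depth of a Point of the Cube

The *depth* of a point $N$ with respect to a random vector $\xi$ is

$$\inf_\theta\Pr(\theta\cdot\xi\ge\theta\cdot N).$$

The following estimate is close to those of Montgomery-Smith (1990) and Dyer, Füredi, and McDiarmid (1992).

**LEMMA 4.** *Let $\xi$ have independent elements $\pm1$ whose means have absolute value at most $b<1$. Every point $N$ with $|N|_\infty\le1$ and $|N-\mathrm E\xi|\le R$ has depth at least a number $p(b,R)>0$, independent of the dimension. One may take*

$$p(0,R)=2^{-(1+o(1))R^2}\qquad(R\to\infty).$$

*Proof.* See Appendix A.

### 5.2. Representation by Bounded Weights

We pass from depth to the convex hull by the method of Guédon, Krahmer, Kümmerle, Mendelson, and Rauhut (2022).

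**LEMMA 5.** *Let $\xi^{(1)},\dots,\xi^{(n)}$ be independent copies of a random vector in $\mathbb R^{m-1}$, where $2\le m\le n$, and let $0<p<1$. With probability at least*

$$1-4(2en/m)^me^{-np/16},$$

*every point $N$ of depth at least $p$ can be written as*

$$N=\frac1n\sum_i\omega_i\xi^{(i)},\qquad\frac1n\sum_i\omega_i=1,\qquad0\le\omega_i\le\frac2p. \tag{11}$$

*Proof.* Let $P$ be the law of the vector and $P_n$ the empirical law. For a class of sets $A$ with growth function $\Pi$, Vapnik's inequality (Anthony & Shawe-Taylor, 1993) states that

$$\Pr\left(\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\varepsilon\right)\le4\Pi(2n)e^{-n\varepsilon^2/4}.$$

Half-spaces of $\mathbb R^{m-1}$ have VC dimension $m$, so $\Pi(2n)\le(2en/m)^m$. Take $\varepsilon=\sqrt p/2$. With the stated probability, every closed half-space of measure at least $p$ contains at least $pn/2$ sample points.

The averages in (11) form a compact convex set. If $N$ were outside it, there would be a $\theta$ with $\theta\cdot N'<\theta\cdot N$ for every such average $N'$. Equal weights on the sample points satisfying $\theta\cdot\xi^{(i)}\ge\theta\cdot N$ give a contradiction. ■

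## 6. CAPACITY FOR NEAREST-NEIGHBOR RECALL

In this section the elements of $S$ are independent and take the values $\pm1$ with equal probability.

**THEOREM 6.** *For every $\eta\in(0,1)$ there are constants $\alpha_0,c,C>0$ such that the following holds for large $n$ and $2\le m\le\alpha_0n$, with probability at least $1-e^{-cn}$.*

*Every cue $y$ with $\rho(y)\ge\eta$ and $\Delta(y)>0$ recalls its nearest stored pattern $s$ at every strength*

$$B\ge\frac{4(h+2a)}{\eta\,\Delta(y)}. \tag{12}$$

*If the network starts from $u(0)=0$, then*

$$\frac1n\int_0^\infty|z-s|_1\,dt\le\frac{CB}{a\,\Delta(y)}. \tag{13}$$

*Proof.* See Appendix B.

The event depends only on $S$, so the cue may be chosen by an adversary who knows every pattern. The single strength $B=2n(h+2a)/\eta$ serves all the cues in the theorem. If the lead is bounded below, a strength independent of $n$ suffices. For $g=\operatorname{sgn}$ and equality in (12), eqn (13) bounds the average time for which a neuron is wrong by $C/\Delta(y)^2$.

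Let $d_{\min}$ be the minimum Hamming distance between stored patterns. We always have $d_{\min}\le n/2$, and Hoeffding's inequality gives $d_{\min}=(1/2-o(1))n$ with probability tending to one.

**COROLLARY 7.** *There is an absolute constant $\alpha_0>0$ such that, for $2\le m\le\alpha_0n$ and with probability tending to one, every cue at distance less than $d_{\min}/2$ from a stored pattern recalls that pattern. For fixed $\varepsilon>0$, the strength $B=3(h+2a)/\varepsilon$ suffices for all cues with at most $(1/4-\varepsilon)n$ errors.*

*Proof.* A cue with $e<d_{\min}/2$ errors has $\rho>1/2$ and $\Delta\ge2(d_{\min}-2e)/n$. In the second assertion this gives $\Delta\ge3\varepsilon$ for large $n$. Apply Theorem 6 with $\eta=1/2$. ■

No decoder has a larger guaranteed radius, even with access to the list of patterns, because some cue lies within $\lceil d_{\min}/2\rceil$ of two of them.

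Let $\alpha^*(\eta)$ be the supremum of the numbers $\alpha$ with the following property. For $m=\lfloor\alpha n\rfloor$, with probability tending to one, every cue with $\rho\ge\eta$ and $\Delta>0$ recalls its nearest stored pattern in network (2).

**THEOREM 8.** *As $\eta\to0$,*

$$\log_2\frac1{\alpha^*(\eta)}=(1+o(1))\,\frac{2}{\pi\eta^2}. \tag{14}$$

*Proof.* See Appendix C.

The cues which limit the capacity in this proof are the majority mixtures, the familiar spurious memories of the conventional model.

## 7. THE CASE OF CLUSTERED PATTERNS

Let $c^1,\dots,c^L$ be independent uniform sign vectors, called prototypes, with $L\le m$. Assign each pattern $\mu$ to a prototype $\ell(\mu)$ in any fixed way, and put

$$s_i^\mu=c_i^{\ell(\mu)}\epsilon_i^\mu, \tag{15}$$

where the $\epsilon_i^\mu$ are further independent signs with mean $b\in[0,1)$. The matrix is still (1), and the prototypes are not given to the network.

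A large cluster can give $G$ an eigenvalue of order $n$. This causes no difficulty, because the condition in Theorem 2 does not involve the spectrum.

**THEOREM 9.** *For the patterns (15), redefine $\Delta(y)$ as the excess of $\rho(y)$ over the largest of the remaining $|M_\mu|$ and of the numbers $|y\cdot c^\ell|/n$. Then Theorem 6 holds with constants depending only on $\eta$ and $b$, whatever the number and sizes of the clusters.*

*Proof.* See Appendix D.

## 8. THE CASE OF RANDOM ERRORS

We return to independent patterns. When the errors do not depend on the other patterns, the transition can be located exactly, with no assumption that the memory ratio is small.

Let $\Phi$ be the standard normal distribution function, and put $\Psi(\tau)=\tau\Phi(\tau)+\Phi'(\tau)$. For $0<\rho<1$, the equations

$$(1+\rho)\Psi(\tau_+)=(1-\rho)\Psi(\tau_-)=\frac{\tau_++\tau_-}{2} \tag{16}$$

have a unique solution (Appendix E). Define

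$$\alpha_c(\rho)=\frac{1+\rho}{2}\,\Phi(-\tau_+)+\frac{1-\rho}{2}\,\Phi(-\tau_-). \tag{17}$$

**THEOREM 10.** *Let $m/n\to\alpha>0$. Let $(y,s^1)$ be independent of $s^2,\dots,s^m$, with a prescribed direction cosine $y\cdot s^1/n\to\rho\in(0,1)$. The probability that $y$ recalls $s^1$ tends to one if $\alpha<\alpha_c(\rho)$, and to zero if $\alpha>\alpha_c(\rho)$.*

*Proof.* See Appendix E.

Numerically, $\alpha_c$ is about $0.12$, $0.33$ and $0.70$ at $\rho=0.2$, $0.44$ and $0.8$. Yoshizawa et al. (1993) observed a critical direction cosine of about $0.44$ at $a=0.32$. Their simulation used Morita's original neuron and gave the cue as an initial state, so Theorem 10 does not account for this agreement.

## 9. WITHDRAWAL OF THE CUE

For a smooth neuron, the recalled pattern can be handed over to the autonomous network with output function $g(u)-ku$.

**THEOREM 11.** *Let $g$ be continuously differentiable with $h\le a/2$. On the event of Theorem 6 or 9, present a cue covered by that theorem at a strength satisfying (12). Lower $B$ to zero in sufficiently small steps, waiting sufficiently long before each step. Then $\operatorname{sgn}(u+By)=s$ from the first step onward, and $u$ converges to a point of $K_0(s)$. The steps and waiting times may depend on the network and the trajectory.*

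*Proof.* By eqn (B.4), $K_B(s)$ is nonempty for every $B\ge0$. Choose $\varepsilon\in(0,h)$ such that $g'(w)\le1/(2a)$ for $|w|\ge h-\varepsilon$.

Let $u^*\in K_B(s)$. While $|v|\le\varepsilon$, we have $v\cdot d\ge2a|d|^2$. Inequality (9), which does not use the margin, gives

$$\frac{dV}{dt}\le-k(v-ad)^THG(v-ad)-a^2|d|^2 .$$

Hence there is $\delta>0$, independent of $B$ and $u^*$, such that $|v(0)|\le\delta$ implies $|v(t)|<\varepsilon$ for all $t$. All signs then remain correct. By LaSalle's principle every limit point has $d=0$ and $Gv=0$, and so lies in $K_B(s)$. Centering $V$ at one such point shows that the solution converges.

The constraints (4) have a fixed matrix and right-hand sides affine in $B$. By Hoffman (1952), there is therefore a finite $\Lambda$ such that every point of $K_B(s)$ is within $\Lambda|B-B'|$ of $K_{B'}(s)$. Wait until the state is within $\delta/2$ of $K_B(s)$, lower $B$ by at most $\delta/(2\Lambda)$, and repeat finitely many times. ■

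## 10. CONCLUDING REMARK

At a small linear memory ratio, superposing the patterns does not prevent exact nearest-neighbor decoding of cues with direction cosine bounded below. The nonmonotonic neuron performs this decoding when the cue is sustained. Its tuned slope reduces the equilibria to the intersection of an affine space with a quadrant, and the bias supplies the margin which makes them globally attracting.

The results require $k=1/a$ exactly and an unbounded linear branch. Resolving a lead of one bit uses a bias of order $n(h+a)$. The constant $\alpha_0$ given by our proof is small, and the largest ratio for which Corollary 7 holds is not determined. We have not treated the basins when the cue is given only as an initial state.

## APPENDIX

### A. Proof of Lemma 4

Fix $\theta$ and $\tau\in(0,1)$. Constants in this proof depend only on $b$ and $\tau$. Put $\beta=\mathrm E\xi$ and

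$$J=\{j:\ |N_j-\beta_j|>\tau(1-b)\}.$$

Let $R_1$ and $R_2$ be the norms of $N-\beta$ on $J$ and off $J$. Then $R_1^2+R_2^2\le R^2$ and $|J|\le R_1^2/(\tau(1-b))^2$.

With probability at least $((1-b)/2)^{|J|}$, we have $\theta_j\xi_j=|\theta_j|$ for all $j\in J$. Since $|N_j|\le1$, this implies

$$\sum_{j\in J}\theta_j(\xi_j-N_j)\ge0. \tag{A.1}$$

For the elements off $J$, let $P$ be their law and let $P'$ be the product law with means $N_j$. These means satisfy $|N_j|\le b+\tau(1-b)<1$. Under $P'$, the sum

$$Y=\sum_{j\notin J}\theta_j(\xi_j-N_j)$$

is therefore centered and has $\mathrm EY^4\le C(\mathrm EY^2)^2$. Unless $Y$ vanishes identically, the Cauchy–Schwarz and Hölder inequalities give

$$P'(Y\ge0)\ge\frac{(\mathrm E|Y|)^2}{4\,\mathrm EY^2}\ge\frac{(\mathrm EY^2)^2}{4\,\mathrm EY^4}\ge c .$$

The bound $P'(Y\ge0)\ge c$ is trivial in the remaining case.

Under $P'$, the variable $\log(dP'/dP)$ is a sum of independent terms. It has mean $D\le CR_2^2$ and variance at most $CR_2^2$. By Chebyshev's inequality it is at most $D+C'R$ outside an event of probability $c/2$. Hence

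$$P(Y\ge0)\ge\tfrac c2\,e^{-D-C'R}.$$

The event $Y\ge0$ is independent of (A.1). Multiplying the two probabilities proves the first assertion.

When $b=0$,

$$D=\sum_{j\notin J}\ \sum_{l\ge1}\frac{N_j^{2l}}{2l(2l-1)}\le R_2^2\log2 .$$

The depth is then at least $(c/2)\,e^{-C'R}\,2^{-R^2/\tau^2}$. Since $\tau$ may be arbitrarily close to one, the second assertion follows. ■

### B. Proof of Theorem 6

We shall choose $\alpha_0\le\eta^2$. The first step is a finite-sample form of the $2/\pi$ bound of Khot, Kindler, Mossel, and O'Donnell (2007).

**LEMMA B.1.** *Let $m\le\eta^2n$. For large $n$, with probability at least $1-e^{-cn}$, we have $\|S\|\le C\sqrt n$, and every cue with $\rho=\rho(y)\ge\eta$ satisfies*

$$\frac{|M|}{\rho}\le\frac{\sqrt{2/\pi}}{\eta}+C. \tag{B.1}$$

*Here $C$ is absolute and $c$ depends on $\eta$.*

*Proof.* The bound on the operator norm is the standard one for independent, centered, bounded entries. For a uniform sign vector $\xi\in\{\pm1\}^m$, put

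$$F(S)=\sup_{|\theta|=1}\left(\frac{|S\theta|_1}{n}-\mathrm E|\theta\cdot\xi|\right).$$

Symmetrization and contraction give $\mathrm EF\le2\sqrt{m/n}\le2\eta$. The function $F$ is convex and $n^{-1/2}$-Lipschitz in the entries of $S$. By Talagrand's convex concentration inequality, $F\le3\eta$ except with exponentially small probability. (For these tools see Boucheron, Lugosi, & Massart, 2013.)

For a unit vector $\theta$, the Berry–Esseen bound in the mean gives

$$\mathrm E|\theta\cdot\xi|\le\sqrt{2/\pi}+C\sum_j|\theta_j|^3\le\sqrt{2/\pi}+C|\theta|_\infty .$$

Taking $\theta=M/|M|$, we obtain

$$|M|=\frac{y\cdot S\theta}{n}\le\sqrt{2/\pi}+\frac{C\rho}{|M|}+3\eta .$$

This implies (B.1) when $|M|\ge1/2$. When $|M|<1/2$, (B.1) is immediate. ■

Consider a cue as in the theorem. Since the system is odd in $(u,y)$, we may assume that its nearest pattern is $s=s^\mu$. Put

$$\delta=\frac{\eta\Delta}{2},\qquad\tilde y=y-\delta s,\qquad N_\nu=\frac{\tilde y\cdot s^\nu}{n(\rho-\delta)}\quad(\nu\ne\mu). \tag{B.2}$$

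For $\nu\ne\mu$,

$$|\tilde y\cdot s^\nu|/n\le\rho-\Delta+\delta\le\rho-\delta,$$

so $|N|_\infty\le1$. Since $\delta\le\eta\rho/2$, Lemma B.1 also gives

$$|N|\le\frac{|M|+C\delta}{\rho(1-\eta/2)}\le R:=\frac{\sqrt{2/\pi}}{\eta}+C_0,$$

with an absolute constant $C_0$.

For each $\mu$, the vectors (10) are independent and uniform. By Lemma 4, both $N$ and $0$ have depth at least $p=p(0,R)$. Let $\alpha_0$ be the largest number not exceeding $\eta^2$ such that

$$\alpha_0\log(2e/\alpha_0)\le p/32. \tag{B.3}$$

The conclusion of Lemma 5 then holds for all $\mu$ simultaneously, except with probability $4me^{-np/32}$. This event does not depend on the cue.

Let $\omega$ and $\omega^0$ be weights representing $N$ and $0$ as in (11). Define

$$\lambda_i=s_i\bigl(\delta+(\rho-\delta)\omega_i\bigr),\qquad r_i=s_i\omega_i^0 .$$

Then $\lambda\cdot s/n=\rho$, and for $\nu\ne\mu$,

$$\frac{\lambda\cdot s^\nu}{n}=\delta\,\frac{s\cdot s^\nu}{n}+(\rho-\delta)N_\nu=M_\nu .$$

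Thus $\lambda\in Q_y$. Likewise $r\cdot s=n$ and $r\cdot s^\nu=0$, so $Gr=s$.

By (B.3), $a\le p/4$. For every $B\ge0$, the point (5) therefore has margin

$$\kappa\ge B\delta+a-\frac{2a^2}{p}\ge B\delta+\frac a2. \tag{B.4}$$

Condition (12) gives $\kappa-h-2a\ge B\delta/2>0$, and Theorem 2 proves recall. Under (12) we also have $a\le B$, so

$$|u^*|_\infty\le B(2+2/p)+a\le CB.$$

Substitution in (7) gives (13). ■

### C. Proof of Theorem 8

In Appendix B we have $R^2=(1+o(1))\,2/(\pi\eta^2)$. Lemma 4 and (B.3) give

$$\alpha^*(\eta)\ge\alpha_0=2^{-(1+o(1))2/(\pi\eta^2)}.$$

For the opposite bound, fix an odd $q\ge3$ and suppose that $m/n\to\alpha>2^{1-q}$. All assertions below hold with probability tending to one. Put

$$\zeta^0=\frac1q\sum_{\mu=1}^qs^\mu,\qquad y=\operatorname{sgn}\zeta^0,\qquad\eta_q=2^{1-q}\binom{q-1}{(q-1)/2}.$$

By Hoeffding's inequality, up to errors $O(\sqrt{\log n/n})$, the direction cosines of $y$ equal $\eta_q$ for $\mu\le q$ and zero otherwise. By the central limit theorem the first $q$ are distinct. Hence $\Delta(y)>0$ and

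$$y\cdot\zeta^0\ge n\rho(y)-O(\sqrt{n\log n}). \tag{C.1}$$

Let $U$ be the set of neurons at which the first $q$ patterns all agree. Then $|U|/n\to2^{1-q}$, and $|\zeta_i^0|\le1-2/q$ off $U$.

Put $m'=\min(m,\lfloor n/2\rfloor)$. Let $X$ be the space of vectors in the span of $s^{q+1},\dots,s^{m'}$ which vanish on $U$. These patterns are linearly independent, because a subspace of dimension $j$ contains at most $2^j$ sign vectors. Thus

$$\dim X\ge m'-q-|U|\ge cn .$$

Let $\Pi$ be the orthogonal projection on $X$, and put $e=\Pi y$. Given the first $q$ patterns, the law of $X$ is invariant under changes of sign of the coordinates. The pair $(|e|,|e|_\infty)$ therefore has the law of $(|\Pi\epsilon|,|\Pi\epsilon|_\infty)$, where $\epsilon$ is an independent uniform sign vector.

Given $X$, the variable $|\Pi\epsilon|^2$ has mean $\dim X$ and variance at most $2\dim X$. Each row of $\Pi$ has norm at most one. The inequalities of Chebyshev and Hoeffding give

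$$y\cdot e=|e|^2\ge cn,\qquad|e|_\infty\le2\sqrt{\log n}.$$

The vector

$$\zeta=\zeta^0+\frac{e}{q\sqrt{\log n}}$$

lies in the span of the patterns and has $|\zeta|_\infty\le1$. By (C.1), $y\cdot\zeta>n\rho(y)$. This violates (6) for every stored pattern, so $y$ recalls none of them.

Consequently $\alpha^*(\eta)\le2^{1-q}$ whenever $\eta_q>\eta$. Since $\eta_q\sim\sqrt{2/(\pi q)}$, we may take $q=(1+o(1))\,2/(\pi\eta^2)$. ■

### D. Proof of Theorem 9

The vectors (10) are still independent and identically distributed over the neurons. It suffices to bound below the depths of $0$ and of the point $N$ in (B.2) by a number depending only on $\eta$ and $b$. Appendix B then applies from (B.3) onward.

For one neuron put $\sigma_\ell=s_i^\mu c_i^\ell$. These signs are independent, with mean $b$ for $\ell=\ell(\mu)$ and mean zero otherwise. Given $\sigma$, the elements $\xi_\nu=\sigma_{\ell(\nu)}\epsilon_i^\nu$ are independent with means $b\sigma_{\ell(\nu)}$. Define

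$$T_\ell=\frac{\tilde y\cdot c^\ell}{n(\rho-\delta)},\qquad D_\nu=N_\nu-bT_{\ell(\nu)} .$$

The new definition of the lead gives $|N|_\infty\le1$ and $|T|_\infty\le1$.

The matrix of prototypes has independent, centered, bounded entries. Given the prototypes, so does the matrix with columns $s^\nu-bc^{\ell(\nu)}$. Both have norm at most $C\sqrt n$, except with exponentially small probability. Since $|\tilde y|\le2\sqrt n$ and $\rho-\delta\ge\eta/2$, we get $|T|,|D|\le C/\eta$ for all the cues in question.

Let $J=\{\nu:|D_\nu|>1-b\}$, so that $|J|\le|D|^2/(1-b)^2$. Put

$$N_\nu^\sigma=\begin{cases}N_\nu,&\nu\in J,\\ b\sigma_{\ell(\nu)}+D_\nu,&\nu\notin J.\end{cases}$$

This point lies in the cube, and

$$|N^\sigma-\mathrm E(\xi\mid\sigma)|^2\le4|J|+|D|^2,\qquad|T-\mathrm E\sigma|\le|T|+1 .$$

Both distances are at most some $R=R(\eta,b)$.

For any $\theta$, the difference

$$\theta\cdot(N^\sigma-N)=b\sum_{\nu\notin J}\theta_\nu\bigl(\sigma_{\ell(\nu)}-T_{\ell(\nu)}\bigr)$$

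is a linear form in $\sigma-T$. By Lemma 4 it is nonnegative with probability at least $p(b,R)$. Given $\sigma$, the same lemma gives $\theta\cdot\xi\ge\theta\cdot N^\sigma$ with probability at least $p(b,R)$. So $N$ has depth at least $p(b,R)^2$. The same argument with $T=0$ and $D=0$ applies to the point $0$. ■

### E. Proof of Theorem 10

We first solve (16). The function $\Psi$ increases from $0$ to $\infty$ with derivative $\Phi<1$. For $\beta>0$ put $\tau_\pm=\Psi^{-1}(\beta/(1\pm\rho))$. The quantity $\tau_++\tau_--2\beta$ tends to $-\infty$ as $\beta\to0$, and its derivative is at least $2/(1-\rho^2)-2>0$. It therefore has exactly one zero. Fix $\beta$ at this zero, and put $t=(\tau_--\tau_+)/2>0$.

Let $Z$ be standard normal and let $Y$ be an independent sign with mean $\rho$. Define

$$P=(\beta-tY-Z)_+,\qquad\Lambda=\frac{(Z-\beta+tY)_+}{t},\qquad X=Z-\beta+P=t(\Lambda-Y).$$

Since $\Psi(\tau)=\mathrm E(\tau-Z)_+$, eqn (16) gives $\mathrm EP=\beta$ and $\mathrm EPY=0$. Hence $\mathrm EX=0$ and $\mathrm E\Lambda=\rho$. Also $P\Lambda=0$, so $\mathrm EPX=0$. Gaussian integration by parts now gives

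$$\mathrm EX^2=\mathrm EZX=\Pr(Z>\beta-tY)=\alpha_c(\rho). \tag{E.1}$$

The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^n$ is

$$\mathfrak d(\mathcal C)=\mathrm E\Bigl(\max_{w\in\mathcal C,\ |w|\le1}\gamma\cdot w\Bigr)^2,$$

where $\gamma$ is a standard normal vector. We use Theorem I of Oymak and Tropp (2018) in the following form. Suppose that $\mathfrak d(\mathcal C)\ge cn$, fix $\varepsilon'>0$, and take $j$ independent uniform sign vectors. With probability tending to one, $\mathcal C$ contains a nonzero vector orthogonal to all of them if $j\le(1-\varepsilon')\mathfrak d(\mathcal C)$, and contains none if $j\ge(1+\varepsilon')\mathfrak d(\mathcal C)$.

Condition on $(y,s^1)$, and change signs so that $s^1=\mathbf 1=(1,\dots,1)^T$. Let $\rho_n$ be the mean of the elements of $y$. For $0\le\varepsilon<1$, let $\mathcal C_\varepsilon$ be the polyhedral cone generated by the vectors $\lambda-y$ with

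$$\lambda_i\ge\varepsilon\rho_n,\qquad\frac1n\sum_i\lambda_i=\rho_n .$$

By Corollary 3, recall occurs if some $\mathcal C_\varepsilon$ with $\varepsilon>0$ contains a nonzero vector orthogonal to $s^2,\dots,s^m$. It fails if $\mathcal C_0$ contains none. (The case $\lambda=y$ cannot arise, because $y$ has negative elements.)

Let $P_i,\Lambda_i,X_i$ be the variables above evaluated at $(Z,Y)=(\gamma_i,y_i)$.

For a lower bound on $\mathfrak d(\mathcal C_\varepsilon)$, use the direction $\lambda-y$ with

$$\lambda_i=\rho_n\bigl(\varepsilon+(1-\varepsilon)\Lambda_i/\bar\Lambda\bigr),$$

where $\bar\Lambda$ is the mean of the $\Lambda_i$. The law of large numbers, Fatou's lemma and (E.1) give

$$\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\frac{\mathfrak d(\mathcal C_\varepsilon)}{n}\ge\frac{(\mathrm EZX)^2}{\mathrm EX^2}=\alpha_c(\rho). \tag{E.2}$$

For an upper bound, fix $\varepsilon>0$ and put $\pi_i=P_i+\varepsilon(1-y_i)/2\ge0$. With probability tending to one, $\pi\cdot y\le0$. On this event every $w\in\mathcal C_0$ has $\pi\cdot w\ge0$ and $\mathbf 1\cdot w=0$. For $|w|\le1$ it follows that

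$$\gamma\cdot w\le|\gamma-\beta\mathbf 1+\pi|\le\Bigl(\sum_iX_i^2\Bigr)^{1/2}+\varepsilon\sqrt n .$$

Off this event we use $\gamma\cdot w\le|\gamma|$, which contributes $o(n)$ to $\mathfrak d(\mathcal C_0)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we get

$$\limsup_{n\to\infty}\frac{\mathfrak d(\mathcal C_0)}{n}\le\alpha_c(\rho). \tag{E.3}$$

Since $\mathcal C_\varepsilon\subset\mathcal C_0$, eqns (E.2) and (E.3) and the cited theorem give both assertions. ■
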